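# A Short Convergence Proof for Mean-Variance Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Iwazaki, Inatsu and Takeuchi gave convergence guarantees for two Bayesian optimization algorithms that balance the mean of a blackbox function against its standard deviation under a random environment. We give a short, self-contained proof of both guarantees. The original analysis estimates the variance and then takes a square root. We instead view the two confidence limits for the standard deviation as $L^2$ norms and compare them by the triangle inequality. We also replace the case analysis of the Pareto front by the fact that a segment leaving a set meets its boundary. The resulting bounds are stronger: one problem-dependent constant disappears, and a fourth-root rate becomes a square-root rate.

## 1 Introduction

The performance of a design often depends on conditions that the designer cannot choose. Write it as $f(x,w)$, where $x$ is the design and $w$ is a random environmental parameter. A good design has a large mean and a small spread over $w$. Neither quantity is observed, since an experiment returns only one noisy value of $f$.

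Iwazaki, Inatsu and Takeuchi [1] formulated this problem as *Mean-Variance Analysis in Bayesian Optimization* (MVA-BO). Their main results are Theorems 4.1 and 4.2 of [1]. The first bounds the number of experiments needed to maximize a weighted sum of the mean and the negative standard deviation. The second does the same for finding the Pareto set of these two objectives. We prove both, and remove the two long arguments in the original proof.

The first long argument, [1, Lemma A.1], bounds the width of the confidence interval for the standard deviation. It begins with $\sqrt{s}-\sqrt{s'}\le\sqrt{s-s'}$. The resulting difference of squares requires a case split on signs, a correction for intervals containing zero, and a bound on the centered posterior mean through an extra constant $\tilde B$. However, the width has the form $\|b\|_2-\|a\|_2$, where $a(w)$ and $b(w)$ are the smallest and largest absolute values on an interval. Hence it is at most the $L^2$ norm of the length of that interval, and none of those steps is needed.

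The second long argument, [1, Lemmas A.4–A.6], concerns the Pareto set. Its main part sorts the Pareto points and follows the staircase they form, case by case. We obtain the required point of the front by intersecting the front with one line segment.

**Related Work.** The outline of our proof is that of [1]: bound the error by confidence widths, and bound the widths by the information gain. This outline comes from the analysis of GP-UCB [2] and was used for random environments in [3]. The pessimistic Pareto set and the sampling of large confidence boxes go back to $\epsilon$-PAL [4]. The closest later studies [5, 6] treat general risk measures with other acquisition rules, and reuse the interval of [1] for the standard deviation. The triangle inequality for standard deviations is classical, but we know of no earlier application of it to the width of this interval.

The proof in [1] also imports a confidence bound [7], an information-gain inequality [2] and a concentration inequality [8]. We prove the versions we need, by known methods. The concentration step is a standard exponential supermartingale argument of the kind found in [9]. The confidence bound follows the likelihood-ratio approach of [10, 11], with a computation closely related to the ridge regression identity of [12]. The only probabilistic result we quote is the following.

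**Ville's inequality** [13]. *If $(N_t)_{t\ge0}$ is a nonnegative supermartingale with $N_0=1$, then $\Pr(\exists t: N_t\ge c)\le 1/c$ for every $c>0$.*

## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathcal X$ be a finite set of designs, and let $p$ be a known probability density on a compact convex set $\Omega$. We write $z=(x,w)\in\mathcal X\times\Omega$. Let $k$ be a measurable positive definite kernel with $k(z,z)\le1$, and let $\mathcal H_k$ be its reproducing kernel Hilbert space. The unknown function $f\in\mathcal H_k$ satisfies $\|f\|_{\mathcal H_k}\le B$.

At step $t=1,2,\dots$, a sampling rule selects $x_t$ from the past data. Then $w_t\sim p$ and $\eta_t\sim\mathcal N(0,\sigma^2)$ are drawn, independently of each other and of everything before. The learner sees $z_t=(x_t,w_t)$ and $y_t=f(z_t)+\eta_t$.

**Models.** Put $\mathbf K_t=(k(z_i,z_j))_{i,j\le t}$, $\mathbf k_t(z)=(k(z_i,z))_{i\le t}$ and $\mathbf y_t=(y_i)_{i\le t}$. The Gaussian process posterior mean and variance are

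$$
\begin{aligned}
\mu_t(z)&=\mathbf k_t(z)^\top(\mathbf K_t+\sigma^2\mathbf I_t)^{-1}\mathbf y_t,\\
\sigma_t^2(z)&=k(z,z)-\mathbf k_t(z)^\top(\mathbf K_t+\sigma^2\mathbf I_t)^{-1}\mathbf k_t(z),
\end{aligned}
$$

with $\mu_0=0$ and $\sigma_0^2(z)=k(z,z)$. Let $D_t=\ln\det(\mathbf I_t+\sigma^{-2}\mathbf K_t)$, with $D_0=0$, and let $v_t=\sigma_{t-1}(z_t)\in[0,1]$. For a fixed $\delta\in(0,1)$, set

$$
\beta_t=\Big(\sqrt{D_{t-1}+2\ln(3/\delta)}+B\Big)^2,\tag{1}
$$

and define $l_t=\mu_{t-1}-\beta_t^{1/2}\sigma_{t-1}$ and $u_t=\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}$.

The next lemma is standard [2, 7]. Appendix B proves it for completeness.

**Lemma 2.1.** *The following hold for every sampling rule.*

*(a) $D_t=\sum_{i\le t}\ln(1+\sigma^{-2}v_i^2)$. In particular, $\beta_t$ is nondecreasing.*

*(b) With probability at least $1-\delta/3$,*

$$
l_t(z)\le f(z)\le u_t(z)\qquad\text{for all } z \text{ and all } t\ge1.\tag{2}
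$$

### 2.2 Objective Functions and Optimization Goal

For a function $g$ on $\Omega$, let $\mathbb E_w g$ be its mean under $p$, and let $\|g\|_2=(\mathbb E_w g^2)^{1/2}$. The two objectives are

$$
F_1(x)=\mathbb E_w f(x,w),\qquad F_2(x)=-\|f(x,\cdot)-F_1(x)\|_2 .
$$

**Multi-task Optimization Scenario.** Fix $\alpha\in[0,1]$, and let $x^*$ maximize $G=\alpha F_1+(1-\alpha)F_2$. A design $x$ is *$\epsilon$-accurate* if $G(x^*)-G(x)\le\epsilon$.

**Multi-objective Optimization Scenario.** On $\mathbb R^2$, the symbols $\preceq$ and $\prec$ mean $\le$ and $<$ in both coordinates. Let $\mathbf F=(F_1,F_2)$. The *Pareto set* $\Pi$ consists of the designs $x$ for which $\mathbf F(x)$ is $\preceq$-maximal in $\mathbf F(\mathcal X)$. The *Pareto front* is the boundary $Z=\partial A$ of

$$
A=\{\mathbf y\in\mathbb R^2:\ \mathbf y\preceq\mathbf F(x)\text{ for some }x\in\mathcal X\}.
$$

For a nonnegative vector $\boldsymbol\epsilon=(\epsilon_1,\epsilon_2)$, put

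$$
Z_{\boldsymbol\epsilon}=\{\mathbf y:\ \mathbf y\preceq\mathbf y'\text{ and }\mathbf y''\preceq\mathbf y+\boldsymbol\epsilon\text{ for some }\mathbf y',\mathbf y''\in Z\}.
$$

A set $\hat\Pi\subset\mathcal X$ is an *$\boldsymbol\epsilon$-accurate Pareto set* if it satisfies two conditions:

- **(P1)** $\mathbf F(\hat\Pi)\subset Z_{\boldsymbol\epsilon}$.
- **(P2)** Each $x\in\Pi$ satisfies $\mathbf F(x)\preceq\mathbf F(x')+\boldsymbol\epsilon$ for some $x'\in\hat\Pi$.

## 3 The MVA-BO Method

This section recalls the method of [1].

### 3.1 Confidence Bounds of Objective Functions

The limits for $F_1$ are

$$
l_t^{(1)}(x)=\mathbb E_w l_t(x,w),\qquad u_t^{(1)}(x)=\mathbb E_w u_t(x,w).
$$

Under (2), they enclose $F_1(x)$, and so $f(x,w)-F_1(x)$ belongs to

$$
J_t(x,w)=\big[\,l_t(x,w)-u_t^{(1)}(x),\ \ u_t(x,w)-l_t^{(1)}(x)\,\big].
$$

Let $a_t(x,w)$ and $b_t(x,w)$ be the minimum and maximum of $|r|$ over $r\in J_t(x,w)$. Their squares are exactly the functions $\tilde l_t^{(\mathrm{sq})}$ and $\tilde u_t^{(\mathrm{sq})}$ of [1]. The limits for $F_2$ are

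$$
l_t^{(2)}(x)=-\|b_t(x,\cdot)\|_2,\qquad u_t^{(2)}(x)=-\|a_t(x,\cdot)\|_2 .
$$

Write $\mathbf l_t=(l_t^{(1)},l_t^{(2)})$ and $\mathbf u_t=(u_t^{(1)},u_t^{(2)})$, and denote the widths by $W_t^{(j)}=u_t^{(j)}-l_t^{(j)}$. Under (2) we have $a_t\le|f-F_1|\le b_t$, and therefore

$$
\mathbf l_t(x)\preceq\mathbf F(x)\preceq\mathbf u_t(x)\qquad\text{for all } x \text{ and all } t\ge1.\tag{3}
$$

### 3.2 Algorithms

**Multi-task Scenario.** Put $u_t^{(G)}=\alpha u_t^{(1)}+(1-\alpha)u_t^{(2)}$, and define $l_t^{(G)}$ likewise. The algorithm MT-MVA-BO samples a maximizer $x_t$ of $u_t^{(G)}$. Its estimate after $T$ steps is $\hat x_T=x_\tau$, where $\tau$ maximizes $l_t^{(G)}(x_t)$ over $t\le T$.

**Multi-objective Scenario.** Let $\hat\Pi_t$ be the set of designs $x$ for which $\mathbf l_t(x)$ is $\preceq$-maximal in $\mathbf l_t(\mathcal X)$. Call $x$ *covered* at step $t$ if $\mathbf u_t(x)\preceq\mathbf l_t(x')+\boldsymbol\epsilon$ for some $x'\in\hat\Pi_t$. Define

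$$
\begin{aligned}
M_t&=\{x\in\mathcal X\setminus\hat\Pi_t:\ x\text{ is not covered}\},\\
U_t&=\{x\in\hat\Pi_t:\ \mathbf l_t(x)+\boldsymbol\epsilon\prec\mathbf u_t(x')\text{ for some }x'\in\hat\Pi_t\setminus\{x\}\}.
\end{aligned}
$$

Let $\lambda_t(x)$ be the Euclidean length of $\mathbf u_t(x)-\mathbf l_t(x)$. The algorithm MO-MVA-BO samples a maximizer $x_t$ of $\lambda_t$ over $M_t\cup\hat\Pi_t$. It stops and returns $\hat\Pi_t$ as soon as $M_t=U_t=\emptyset$. In the analysis we let the sampling continue afterwards, so that every quantity is defined for all $t$.

### 3.3 Conventions

We follow the text and theorem statements of [1] where its pseudo-code differs from them. Three further points need to be made explicit.

1. The bound $k(z,z)\le1$ is used in [1, Appendix A.1], although the theorem statements there omit it.
2. Section 2.2 of [1] defines $\prec$ by strict inequality in *either* coordinate, whereas its proof uses strict inequality in *both*. We follow the proof.
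3. In [1], $\beta_t$ is printed with $D_t$, which is not yet available when $x_t$ is selected. We use $D_{t-1}$. Our proofs work for any nondecreasing sequence at least as large as (1), and our bounds remain true when the larger printed value of $\beta_T$ is substituted.

Appendix C shows that the theorems of [1] would be false without the first two conventions.

## 4 Theoretical Results

The maximum information gain $\gamma_T$ is the supremum of $\frac12\ln\det(\mathbf I_T+\sigma^{-2}\mathbf K)$ over the kernel matrices $\mathbf K$ of $T$ input points. Thus $D_T\le2\gamma_T$. (The sampled points are almost surely distinct, so this holds whether or not repetitions are allowed.) Set $C_0=4\ln(3/\delta)$ and $C_1=16/\ln(1+\sigma^{-2})$, and define

$$
R_1(T)=\frac{\beta_T^{1/2}}{T}\Big(\sqrt{2TC_1\gamma_T}+C_0\Big),\qquad
R_2(T)=\frac1T\sqrt{4T\beta_T\,(C_1\gamma_T+2C_0)} .
$$

The following theorems hold in the setting of Section 2 and are proved in Appendix A.

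**Theorem 4.1.** *Run MT-MVA-BO. With probability at least $1-\delta$, for all $T\ge1$,*

$$
G(x^*)-G(\hat x_T)\le\alpha R_1(T)+(1-\alpha)R_2(T).
$$

*In particular, $\hat x_T$ is $\epsilon$-accurate whenever the right-hand side is at most $\epsilon$.*

**Theorem 4.2.** *Run MO-MVA-BO. With probability at least $1-\delta$, both of the following hold.*

1. *The algorithm stops no later than the first $T$ with $R_1(T)+R_2(T)\le\min\{\epsilon_1,\epsilon_2\}$.*
2. *The set it returns is an $\boldsymbol\epsilon$-accurate Pareto set.*

Theorems 4.1 and 4.2 of [1] assert the same accuracy and termination guarantees with $R_1$ and $R_2$ replaced by

$$
\begin{aligned}
\bar R_1(T)&=\frac{\beta_T^{1/2}}{T}\Big(\sqrt{2TC_1\gamma_T}+C_2\Big),\\
\bar R_2(T)&=\frac1T\sqrt{2T\tilde B\beta_T^{1/2}\Big(\sqrt{8TC_1\gamma_T}+2C_2\Big)+5T\beta_T\,(C_1\gamma_T+2C_2)},
\end{aligned}
$$

where $C_2=16\ln(18/\delta)$ and $\tilde B=\max_{x,w}|f(x,w)-F_1(x)|$. Since $C_0\le C_2$, a term-by-term comparison gives $R_j\le\bar R_j$ for $j=1,2$. Any $T$ satisfying a condition of [1] therefore satisfies ours. Our statements hold for all $T$ at once, so they apply even though this $T$ depends on the data. Hence **both theorems of [1] follow, with their original constants.**

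The term containing $\tilde B$ makes $\bar R_2(T)$ at least $(32C_1\tilde B^2\beta_T\gamma_T/T)^{1/4}$. In contrast, $R_2(T)$ has order $(\beta_T\gamma_T/T)^{1/2}$ for fixed $\delta$. When $\gamma_T$ is polylogarithmic, the guaranteed number of steps thus improves from $\epsilon^{-4}$ to $\epsilon^{-2}$, up to logarithmic factors.

## 5 Conclusion

The convergence of MVA-BO can be proved without estimating the variance or describing the shape of the Pareto front. The triangle inequality controls the interval for the standard deviation, and connectedness of a segment supplies the point on the front. The rest is the usual summation of confidence widths. We have not treated the extensions in Appendices B–D of [1].

## Appendix A. Proofs

### A.1 Proof of Theorem 4.1

The first lemma is deterministic. It involves neither $f$ nor the event (2).

**Lemma A.1.** *For all $t$ and $x$,*

$$
W_t^{(1)}(x)=2\beta_t^{1/2}\,\mathbb E_w\sigma_{t-1}(x,w),\qquad
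W_t^{(2)}(x)\le4\beta_t^{1/2}\,\|\sigma_{t-1}(x,\cdot)\|_2 .
$$

*Proof.* Fix $x$, and regard $a_t$, $b_t$ and $h=u_t-l_t=2\beta_t^{1/2}\sigma_{t-1}$ as functions of $w$. By definition, $W_t^{(1)}(x)=\mathbb E_wh$. The interval $J_t$ has length $h+\mathbb E_wh$, and the absolute value is 1-Lipschitz. Hence $0\le b_t-a_t\le h+\mathbb E_wh$, and

$$
W_t^{(2)}(x)=\|b_t\|_2-\|a_t\|_2\le\|b_t-a_t\|_2\le\|h\|_2+\mathbb E_wh\le2\|h\|_2 .\qquad\square
$$

Next we sum the widths along the sampled designs.

**Lemma A.2.** *For every sampling rule, with probability at least $1-2\delta/3$,*

$$
\frac1T\sum_{t\le T}W_t^{(j)}(x_t)\le R_j(T)\qquad\text{for } j=1,2 \text{ and all } T\ge1.\tag{4}
$$

*Proof.* Fix $q\in\{1,2\}$ and put $m_{t,q}=\mathbb E_w\sigma_{t-1}^q(x_t,w)$. This is the conditional mean of $v_t^q$ given the first $t-1$ steps and $x_t$. Since $e^{-s}\le1-s/2$ on $[0,1]$, the conditional mean of $e^{-v_t^q}$ is at most $1-m_{t,q}/2\le e^{-m_{t,q}/2}$. Thus $\exp\sum_{t\le T}(m_{t,q}/2-v_t^q)$ is a nonnegative supermartingale starting at 1.

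Apply Ville's inequality with $c=3/\delta$ for each $q$. With probability at least $1-2\delta/3$,

$$
\sum_{t\le T}m_{t,q}\le2\sum_{t\le T}v_t^q+\frac{C_0}{2}\qquad\text{for } q=1,2\text{ and all }T.\tag{5}
$$

Concavity of the logarithm gives $v_t^2\ln(1+\sigma^{-2})\le\ln(1+\sigma^{-2}v_t^2)$. Lemma 2.1(a) and the Cauchy–Schwarz inequality then yield

$$
\sum_{t\le T}v_t^2\le\frac{C_1\gamma_T}{8},\qquad\sum_{t\le T}v_t\le\sqrt{\frac{TC_1\gamma_T}{8}}.\tag{6}
$$

Now use Lemma A.1 and $\beta_t\le\beta_T$, with Cauchy–Schwarz in the second line, and substitute (5) and (6):

$$
\begin{aligned}
\sum_{t\le T}W_t^{(1)}(x_t)&\le2\beta_T^{1/2}\sum_{t\le T}m_{t,1}\le\beta_T^{1/2}\Big(\sqrt{2TC_1\gamma_T}+C_0\Big),\\
\sum_{t\le T}W_t^{(2)}(x_t)&\le4\Big(T\beta_T\sum_{t\le T}m_{t,2}\Big)^{1/2}\le\sqrt{4T\beta_T(C_1\gamma_T+2C_0)} .\qquad\square
\end{aligned}
$$

By Lemmas 2.1(b) and A.2, statements (3) and (4) hold together with probability at least $1-\delta$. We assume both for the rest of Appendix A.

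*Proof of Theorem 4.1.* Let $t\le T$. By (3) and the choices of $x_t$ and $\tau$,

$$
G(x^*)\le u_t^{(G)}(x^*)\le u_t^{(G)}(x_t),\qquad
G(\hat x_T)\ge l_\tau^{(G)}(x_\tau)\ge l_t^{(G)}(x_t).
$$

Subtracting gives $G(x^*)-G(\hat x_T)\le\alpha W_t^{(1)}(x_t)+(1-\alpha)W_t^{(2)}(x_t)$. Average over $t\le T$ and apply (4). $\square$

### A.2 Proof of Theorem 4.2

We first isolate two order properties, which are also implicit in [1].

**Lemma A.3.** *The following hold at every step $t$.*

*(a) If $\lambda_t(x)\le\min\{\epsilon_1,\epsilon_2\}$, then $x$ is covered.*

*(b) If $x\in\hat\Pi_t$ and $x'$ is covered, then $\mathbf l_t(x)+\boldsymbol\epsilon\not\prec\mathbf u_t(x')$.*

*Proof.* (a) Every element of a finite partially ordered set lies below a maximal element, so $\mathbf l_t(x)\preceq\mathbf l_t(x')$ for some $x'\in\hat\Pi_t$. Then $\mathbf u_t(x)\preceq\mathbf l_t(x)+\boldsymbol\epsilon\preceq\mathbf l_t(x')+\boldsymbol\epsilon$.

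(b) Otherwise $\mathbf l_t(x)+\boldsymbol\epsilon\prec\mathbf u_t(x')\preceq\mathbf l_t(x'')+\boldsymbol\epsilon$ for some $x''$, contradicting the maximality of $\mathbf l_t(x)$. $\square$

*Proof of Theorem 4.2.*

**Termination.** Suppose that $R_1(T)+R_2(T)\le\min\{\epsilon_1,\epsilon_2\}$. Since $\lambda_t\le W_t^{(1)}+W_t^{(2)}$, (4) gives a step $t\le T$ with $\lambda_t(x_t)\le\min\{\epsilon_1,\epsilon_2\}$. By the choice of $x_t$ and Lemma A.3(a), every point of $M_t\cup\hat\Pi_t$ is covered. Hence $M_t=\emptyset$ by definition, and $U_t=\emptyset$ by Lemma A.3(b).

**Accuracy.** Let $t$ be any step with $M_t=U_t=\emptyset$. Every design $x\notin\hat\Pi_t$ is covered, so (3) gives $\mathbf F(x)\preceq\mathbf F(x')+\boldsymbol\epsilon$ for some $x'\in\hat\Pi_t$. For $x\in\hat\Pi_t$, take $x'=x$. This proves (P2).

For (P1), let $x\in\hat\Pi_t$, and suppose that $\mathbf F(x)+\boldsymbol\epsilon$ is an interior point of $A$. Then $\mathbf F(x)+\boldsymbol\epsilon\prec\mathbf F(x')$ for some $x'$, necessarily different from $x$. By (3), $\mathbf l_t(x)+\boldsymbol\epsilon\prec\mathbf u_t(x')$. If $x'\in\hat\Pi_t$, this contradicts $U_t=\emptyset$. Otherwise $x'$ is covered, and it contradicts Lemma A.3(b).

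The segment from $\mathbf F(x)$ to $\mathbf F(x)+\boldsymbol\epsilon$ therefore starts in $A$ and ends outside the interior of $A$. Being connected, it contains a point $\mathbf y\in\partial A=Z$. Since $\mathbf F(x)\preceq\mathbf y\preceq\mathbf F(x)+\boldsymbol\epsilon$, taking $\mathbf y'=\mathbf y''=\mathbf y$ shows that $\mathbf F(x)\in Z_{\boldsymbol\epsilon}$. $\square$

## Appendix B. Proof of Lemma 2.1

Both parts come from one orthogonalization. Fix $t$, and let $e_1,\dots,e_t$ be the standard basis of $\mathbb R^t$. In the Hilbert space $\mathcal H_k\oplus\mathbb R^t$, put

$$
\varphi(z)=(k(\cdot,z),0),\qquad g_i=(k(\cdot,z_i),\sigma e_i),\qquad\theta=\big(f,\ \sigma^{-1}(\eta_1,\dots,\eta_t)\big).
$$

The Gram matrix of $g_1,\dots,g_i$ is $\mathbf K_i+\sigma^2\mathbf I_i$. Moreover, $\langle\theta,g_i\rangle=y_i$ and $\langle\theta,\varphi(z)\rangle=f(z)$.

For $0\le i\le t$, the projection of $\varphi(z)$ onto the span of $g_1,\dots,g_i$ has coefficient vector $(\mathbf K_i+\sigma^2\mathbf I_i)^{-1}\mathbf k_i(z)$. The residual $r_i(z)$ thus satisfies

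$$
\|r_i(z)\|^2=\sigma_i^2(z),\qquad\langle\theta,r_i(z)\rangle=f(z)-\mu_i(z).
$$

The vector $(0,\sigma e_i)$ is orthogonal to $\varphi(z_i),g_1,\dots,g_{i-1}$. Hence the Gram–Schmidt process turns $g_i$ into $g_i^\perp=r_{i-1}(z_i)+(0,\sigma e_i)$, and

$$
s_i^2:=\|g_i^\perp\|^2=v_i^2+\sigma^2,\qquad\xi_i:=\langle\theta,g_i^\perp\rangle=y_i-\mu_{i-1}(z_i).
$$

**(a)** The Gram determinant is $\det(\mathbf K_t+\sigma^2\mathbf I_t)=\prod_{i\le t}s_i^2$. Divide by $\sigma^{2t}$ and take logarithms.

**(b)** Define

$$
L_t=\prod_{i\le t}\frac{\sigma}{s_i}\exp\Big(\frac{\eta_i^2}{2\sigma^2}-\frac{\xi_i^2}{2s_i^2}\Big).
$$

The $i$th factor is the density of $\mathcal N(\mu_{i-1}(z_i),s_i^2)$ at $y_i$, divided by the density of $\mathcal N(f(z_i),\sigma^2)$ at $y_i$. The latter is the true law of $y_i$ given the past and $z_i$, so the factor has conditional mean 1. Thus $L_t$ is a nonnegative martingale with $L_0=1$. By Ville's inequality, with probability at least $1-\delta/3$ we have $L_t\le3/\delta$ for all $t$.

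Apply Bessel's inequality to $\theta$ and the orthogonal vectors $g_1^\perp,\dots,g_t^\perp,r_t(z)$. For every $z$,

$$
\big(f(z)-\mu_t(z)\big)^2\le\sigma_t^2(z)\Big(B^2+\sum_{i\le t}\frac{\eta_i^2}{\sigma^2}-\sum_{i\le t}\frac{\xi_i^2}{s_i^2}\Big)
=\sigma_t^2(z)\big(B^2+D_t+2\ln L_t\big).
$$

The equality uses (a), and both sides vanish if $r_t(z)=0$. When $L_t\le3/\delta$, the last factor is at most $\beta_{t+1}$. This proves (2). $\square$

## Appendix C. Details of Section 3.3

The following examples justify the first two conventions and are not used in the proofs. In both, $\mathcal X=\{0,1\}$.

**Normalization of the kernel.** Let $k(z,z')=\kappa\,\mathbf 1[x=x']$, $B=\sigma=1$, $\alpha=1/2$ and $\delta=1/4$. Let $f$ equal $\sqrt\kappa$ at one design and $0$ at the other. Then $\|f\|_{\mathcal H_k}=1$, $\tilde B=0$, and $\bar R_1(1),\bar R_2(1)=O(\ln\kappa)$.

For $\epsilon=\sqrt\kappa/4$ and large $\kappa$, the condition of [1, Theorem 4.1] already holds at $T=1$. However, $\hat x_1=x_1$ is chosen without data. For one of the two choices of $f$, its error is $\sqrt\kappa/2>\epsilon$ with probability at least $1/2>\delta$.

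**Meaning of $\prec$.** Let $w$ be uniform on $[-\sqrt3,\sqrt3]$, and take

$$
k(z,z')=\tfrac14(1+ww')\,\mathbf 1[x=x'],\qquad f(x,w)=x(1+w),\qquad B=\sqrt8,\qquad\boldsymbol\epsilon=(\tfrac12,\tfrac12).
$$

Then $\mathbf F(0)=(0,0)$ and $\mathbf F(1)=(1,-1)$. Under (3), neither design can be covered by the other, so $M_t=\emptyset$ forces $\hat\Pi_t=\{0,1\}$. Also, $l_t^{(1)}(0)+\frac12<1\le u_t^{(1)}(1)$.

If strict inequality in one coordinate sufficed for $\prec$, we would then have $0\in U_t$. The algorithm would never stop on the event (3), which has probability at least $1-\delta/3$. Yet this kernel has finite rank, so $\gamma_T=O(\ln T)$, and [1, Theorem 4.2] promises termination after finitely many steps with probability at least $1-\delta$. For $\delta<3/4$, these two statements are incompatible.
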